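\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathsf{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\trp}{\mathsf{T}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\md}{\mathrm{D}}
\newcommand{\prm}{\mathrm{p}}
\newcommand{\Prm}{\mathrm{P}}
\newcommand{\Frm}{\mathrm{F}}
\newcommand{\grm}{\mathrm{g}}
\newcommand{\lams}{\lambda^{\mathsf{s}}}
\newcommand{\maX}{\mathbb{X}}
\newcommand{\maz}{\mathcal{Z}}
\newcommand{\maq}{\mathcal{Q}}
\newcommand{\mar}{\mathcal{R}}
\newcommand{\maf}{\mathcal{F}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hx}{\hat{x}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
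\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mGa}{\mathbf{\Gamma}}
\newcommand{\mDe}{\mathbf{\Delta}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Simpler Proof of RSB Decoupling for MAP Estimators under the Replica Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bereyhi, M\"uller and Schulz-Baldes showed by the replica method that MAP estimation in a large rotationally invariant linear system decouples into identical scalar systems, whose noise consists of one Gaussian term and $b$ dependent terms. We give a simpler proof. That all entries behave alike follows from symmetry and needs no replicas. The scalar system is obtained under the assumptions of the original result, which we do not remove: replica continuity, existence and exchange of limits, and the $b$RSB ansatz with parameters in the domain of the R-transform. The main observation is that, at every finite size, the entries of the replicated system are conditionally i.i.d.\ given a matrix distributed as a corner of the Gram matrix. The R-transform then comes from the law of large numbers. No theorem on spherical integrals, large deviations or the moment problem is used.
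\end{abstract}

\section{Introduction}
Let an i.i.d.\ vector $\bx\in\maX^n$ be observed through a random $k\times n$ matrix $\mA$ in white Gaussian noise,
\begin{align}
\by=\mA\bx+\bz, \label{eq:sys}
\end{align}
and let it be recovered by the postulated Maximum-A-Posteriori (MAP) estimator
\begin{align}
\hat{\bx}=\arg\min_{\bv\in\maX^n}\Big[\frac{1}{2\lambda}\norm{\by-\mA\bv}^2+\sum_{i=1}^n u(v_i)\Big]. \label{eq:map}
\end{align}
The estimator is said to decouple if, for large $n$, each pair $(x_j,\hx_j)$ is distributed as the input and output of one scalar channel followed by a scalar MAP estimator. Tanaka \cite{tanaka} brought the replica method to problems of this kind. With it, and under Replica Symmetry (RS), Guo and Verd\'u \cite{guo} obtained decoupling for posterior mean estimators and i.i.d.\ matrices. Nakamura and Tanaka \cite{nakamura} treated individual entries rather than averages over entries, Rangan et al.\ \cite{rangan} treated MAP estimators, and Tulino et al.\ \cite{tulino} studied support recovery with more general matrices. Bereyhi, M\"uller and Schulz-Baldes \cite{bms} then covered rotationally invariant matrices under Parisi's scheme \cite{parisi} with $b$ steps of Replica Symmetry Breaking ($b$RSB). For such matrices, proofs without replicas are available for related questions, such as Bayesian estimation at high temperature \cite{li}, message passing for non-convex estimators \cite{liu}, and the free energy of Ising spin glasses \cite{openai}. We know of none which gives the law of the global minimizer \eqref{eq:map} for general $u$.

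The derivation sketched in \cite{bms} and carried out in \cite{bmslong} is the only one of the $b$RSB principle known to us. It averages joint moments over a shrinking window of indices, and recovers the distribution through the moment problem. It removes $\mA$ by the asymptotics of spherical integrals, a substantial theorem in itself \cite{gm,gh}. It then finds the exponential weight of each replica correlation matrix and integrates over these matrices. In this paper, these steps are replaced by three elementary facts.
\begin{enumerate}
\item The pairs $(x_j,\hx_j)$ are exchangeable.
\item With $m$ replicas, the $n$ entries are exactly i.i.d.\ given an auxiliary $m\times m$ matrix $\mB$.
\item The law of $\mB$ given the correlation matrix depends neither on the source nor on $u$. Its limit can therefore be read off from a Gaussian example.
\end{enumerate}
One computation then gives the scalar system and its fixed point equations for all $b\geq0$. As in \cite{bms}, identifying this system with the limit of \eqref{eq:map} rests on the replica assumptions. They are stated in Section~\ref{sec:principle} and are not proved here. All other steps are proved.

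Several ideas are borrowed. Writing a spherical integral through a corner of a matrix is standard, and a Gaussian change of measure also underlies \cite{gm}. Computing a quantity which does not depend on the prior from a solvable model is the idea of Parisi and Potters \cite{pp} and of Opper and Winther \cite{ow}. The recursion over nested blocks is the classical one \cite{parisi,mpv}, which \cite{bms,bmslong} use as well.

\textbf{Notation:} We write $[a:b]=\{a,\ldots,b\}$. The $m\times m$ identity and all-ones matrices are $\mI_m$ and $\mone_m$. Matrices carry the Frobenius norm, and scalar functions act on symmetric matrices through their eigenvalues. The standard Gaussian density is $\pi(\cdot)$, and $\md z=\pi(z)\dif z$.

\section{Problem Formulation}
\label{sec:setup}
We work in the setting of \cite{bms,bmslong}.
\begin{enumerate}[label=(\alph*)]
\item The ratio $k/n$ has a finite limit.
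\item The entries of $\bx$ are i.i.d.\ with law $\prm_x$ on $\maX\subseteq\mathbb{R}$, and $\E x^4<\infty$. (The moment method of \cite{bms} needs all moments.)
\item $\mJ=\mA^\trp\mA$ equals $\mU\mD\mU^\trp$, where $\mU$ is Haar orthogonal and independent of $\mD=\mathrm{diag}[d_1,\ldots,d_n]$. The empirical law of the $d_i$ tends to a deterministic law $\Frm$ which is not concentrated at zero.
\item $\bz\sim\mathcal{N}(\boldsymbol{0},\lambda_0\mI_k)$ with $\lambda_0>0$, and $\bx$, $\mA$, $\bz$ are independent.
\item $\lambda>0$ and $u\geq0$. The estimators are well defined: \eqref{eq:map} has almost surely a unique minimizer, and the minimum in \eqref{eq:h} below is attained.
\item The law of $(\hx_j,x_j)$ given $\mA$ has a limit $\prm^j$ as $n\uparrow\infty$, which is the same for almost all realizations.
\end{enumerate}
By (f), we may hold the eigenvalues fixed and average over $\mU$.

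To define the R-transform $\mathrm{R}_{\mJ}$, let $t_*=\liminf_n\min_i d_i$. The function $\mathrm{G}(\gamma)=\int(\gamma+t)^{-1}\dif\Frm(t)$ is a decreasing bijection from $(-t_*,\infty)$ to an interval $(0,s_*)$, where $s_*=\infty$ if $\lim k/n<1$. On this interval, put
\begin{align}
\rho(s)=\mathrm{R}_{\mJ}(-s)=s^{-1}-\mathrm{G}^{-1}(s). \label{eq:rho}
\end{align}
This is also the range of the spherical integral formula \cite{gm} behind \cite{bms}. For $s=\mathrm{G}(\gamma)$, we have $s\rho(s)=\int t(\gamma+t)^{-1}\dif\Frm$ and $\rho'(s)=[\int(\gamma+t)^{-2}\dif\Frm]^{-1}-s^{-2}$. With the Cauchy--Schwarz inequality, these give
\begin{align}
\rho>0,\qquad \rho'\leq0,\qquad (s\rho)'>0. \label{eq:mono}
\end{align}
Once the replica formulas are continued to real parameters, we use only \eqref{eq:mono} and the continuity of $\rho'$. At that stage, the domain of $\rho$ may be enlarged as far as these properties persist, e.g., to all $s\geq0$ for i.i.d.\ matrices, where $\rho(s)=(1+\mathrm{r}s)^{-1}$ with $\mathrm{r}=\lim n/k$.

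\section{General Decoupling Principle}
\label{sec:principle}
The scalar system has parameters $\chi,p_0,\ldots,p_b\geq0$ and $\mu_1,\ldots,\mu_b>0$. Define
\begin{align}
q_\nu=\sum_{\kappa=0}^{\nu}p_\kappa,\qquad
\chi_\nu=\chi+\sum_{\kappa=\nu}^{b}\mu_\kappa p_\kappa, \label{eq:qchi}
\end{align}
so that $\chi_{b+1}=\chi$. Let $\alpha(\omega)=\lambda^{-1}\rho(\omega/\lambda)$ and $\alpha_\nu=\alpha(\chi_\nu)$ for $\nu\in[1:b+1]$, and set
\begin{subequations}\label{eq:coef}
\begin{align}
\lams&=1/\alpha(\chi), \label{eq:coefa}\\
\lams_\nu&=(\lams)^2(\alpha_{\nu+1}-\alpha_\nu)/\mu_\nu,\qquad \nu\in[1:b], \label{eq:coefb}\\
\lams_0&=(\lams)^2\,\frac{\partial}{\partial\omega}\Big[\Big(\frac{\lambda_0}{\lambda}\omega-p_0\Big)\alpha(\omega)\Big]_{\omega=\chi_1}. \label{eq:coefc}
\end{align}
\end{subequations}
The input $x\sim\prm_x$ is received as $y=x+\sum_{\nu=0}^b\sqrt{\lams_\nu}\,z_\nu$. The output is the scalar MAP estimate $\hx=\grm(y)$, which minimizes
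\begin{align}
h(v)=\frac{(y-v)^2-(y-x)^2}{2\lams}+u(v) \label{eq:h}
\end{align}
over $\maX$. Starting from $\phi_b=-\min h$, define for $\nu=b,\ldots,1$
\begin{align}
\phi_{\nu-1}=\frac{1}{\mu_\nu}\log\!\int\! e^{\mu_\nu\phi_\nu}\md z_\nu,\quad
\Lambda_\nu=e^{\mu_\nu(\phi_\nu-\phi_{\nu-1})}. \label{eq:rec}
\end{align}
The term $z_0$ is standard Gaussian and independent of $x$. Given $x,z_0,\ldots,z_{\nu-1}$, the term $z_\nu$ has density $\Lambda_\nu\pi(z_\nu)$. The fixed point equations are
\begin{subequations}\label{eq:fp}
\begin{align}
\E(\hx-x)^2&=q_b, \label{eq:fpa}\\
\lams\,\E(\hx-x)z_\nu&=\sqrt{\lams_\nu}\,(\chi_{\nu+1}+\mu_\nu q_\nu), \label{eq:fpb}\\
2\,\E\log\Lambda_\nu&=\mu_\nu(\alpha_{\nu+1}q_\nu-\alpha_\nu q_{\nu-1})\nonumber\\
&\qquad-\int_{\chi_{\nu+1}}^{\chi_\nu}\alpha(\omega)\dif\omega, \label{eq:fpc}
\end{align}
\end{subequations}
with $\nu\in[0:b]$ and $\mu_0=0$ in \eqref{eq:fpb}, and $\nu\in[1:b]$ in \eqref{eq:fpc}.

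The principle of \cite{bms} has two parts: $\prm^j$ does not depend on $j$, and it is the law of $(\hx,x)$ in this system. The second part needs the replica assumptions, which we now state.

Fix a reference measure $\sigma$ on $\maX$ such that $\sup_t\sigma([t,t+1])<\infty$ and, for all $v_0\in\maX$ and $\eta>0$,
\begin{align}
\sigma\{v:|v-v_0|<\eta,\ u(v)<u(v_0)+\eta\}>0. \label{eq:sigma}
\end{align}
Examples are the counting measure on a finite alphabet, and the Lebesgue measure on an interval when $u$ is continuous. The Gibbs measure at inverse temperature $\beta\geq1$ has density $\maz^{-1}e^{-\beta[\,\cdot\,]}$ with respect to $\sigma^{\otimes n}$, where $[\,\cdot\,]$ is the objective in \eqref{eq:map}. The moments of $\maz$ are taken to be finite, as the replica method presupposes.\footnote{A suitable $\sigma$ always exists. Take a countable dense subset of the graph of $u$, and give its abscissas positive weights of total mass one. Then $\maz\leq1$.}

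For $m\geq0$, reweight the law of $(\mA,\bx,\bz)$ by $\maz^m/\E\maz^m$, draw $\bv$ from the Gibbs measure, and denote the law of $(v_j,x_j)$ by $\prm^{(n)}_{m,\beta}$. The estimator corresponds to $m=0$ and $\beta\uparrow\infty$. For integer $m$, draw $m$ independent replicas from the Gibbs measure and put
\begin{align}
\mV=[\bv_1-\bx,\ldots,\bv_m-\bx],\qquad \mQ=n^{-1}\mV^\trp\mV.
\end{align}
A \emph{saddle point} $\tQ$ is a matrix at which the correlation matrix $\mQ$ concentrates as $n\uparrow\infty$, up to a relabeling of the replicas. The assumptions are as follows.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Exchange of limits.} $\prm^j$ is the weak limit of $\prm^{(n)}_{m,\beta}$ in the order $n\uparrow\infty$, $m\downarrow0$, $\beta\uparrow\infty$.
\item \emph{$b$RSB ansatz.} The saddle point is taken of the form
\begin{align}
\tQ=p_0\mone_m+\sum_{\nu=1}^b p_\nu\,\mI_{\frac{m\beta}{\mu_\nu}}\otimes\mone_{\frac{\mu_\nu}{\beta}}+\frac{\chi}{\beta}\mI_m, \label{eq:parisi}
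\end{align}
where each level of blocks refines the previous one, and the $\mu_\nu$ make the exponent of $\E\maz^m$ stationary. As $m\downarrow0$ and then $\beta\uparrow\infty$, the parameters have finite limits, with $\mu_\nu>0$. All arguments of $\rho$, and their limits, lie in its domain.
\item \emph{Replica continuity.} The formulas for $\lim_n\prm^{(n)}_{m,\beta}$, the saddle point equations and the exponent, as found for integer $m$ and integer block sizes, remain valid for real values.
\end{enumerate}
The formulas in (A3) are \eqref{eq:branch}, \eqref{eq:fpbeta} and \eqref{eq:Fparisi} below. They make sense for real values as they stand, and this is the continuation meant. In \cite{bms}, (A1) is imposed on all joint moments, which are supposed to determine the law. That implies weak convergence, so (A1) asks for no more.

\section{Derivation of the Decoupling Principle}
\label{sec:derivation}
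\textbf{Independence of the Index:} Up to a constant, the objective in \eqref{eq:map} is
\begin{align*}
\frac{1}{2\lambda}(\bv-\bx)^\trp\mJ(\bv-\bx)-\frac{1}{\lambda}(\bv-\bx)^\trp\mA^\trp\bz+\sum_i u(v_i).
\end{align*}
Given $(\mJ,\bx)$, the vector $\mA^\trp\bz$ is $\mathcal{N}(\boldsymbol{0},\lambda_0\mJ)$. For a permutation matrix $\mPi$, the triple $(\mPi\mJ\mPi^\trp,\mPi\mA^\trp\bz,\mPi\bx)$ therefore has the law of $(\mJ,\mA^\trp\bz,\bx)$. Its minimizer is $\mPi\hat{\bx}$. This proves Proposition~1 of \cite{bms} without its replica assumptions.

\begin{proposition}\label{prop:index}
In the setting of Section~\ref{sec:setup}, the pairs $(\hx_j,x_j)$, $j\in[1:n]$, are exchangeable for every $n$. In particular, $\prm^j$ does not depend on $j$.
\end{proposition}

\textbf{Decoupling at Finite Size:} Fix integers $n\geq m\geq1$. Call $(x_i,v_{1i},\ldots,v_{mi})$ the $i$th site, and let $\be_i^\trp$ be the $i$th row of $\mV$. Since covariances add under convolution of Gaussian laws,
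\begin{align}
\mathsf{E}_{\bz}\prod_{a=1}^m e^{-\frac{\beta}{2\lambda}\norm{\mA(\bv_a-\bx)-\bz}^2}\propto e^{-\frac12\Tr(\mK\mV^\trp\mJ\mV)}, \label{eq:noise}
\end{align}
where $\mK=\beta(\lambda\mI_m+\beta\lambda_0\mone_m)^{-1}$ and the omitted factor is deterministic. Take a polar decomposition $\mV\mK^{1/2}=\mO\mH$, with $\mO^\trp\mO=\mI_m$ and $\mH$ symmetric. By rotational invariance, $\mO^\trp\mJ\mO$ has the law of the upper left $m\times m$ corner $\mC$ of $\mJ$. Hence, for every fixed $\mV$,
\begin{align}
\Tr(\mK\mV^\trp\mJ\mV)\overset{\mathrm{law}}{=}\Tr(\mC\mH^2)=\sum_{i=1}^n\be_i^\trp\mB\be_i, \label{eq:corner}
\end{align}
where $\mB=\mK^{1/2}\mC\mK^{1/2}$. Let $\Prm$ be the law of $\mB$, and let $\tau$ be the measure $\prm_x(\dif x)\prod_a e^{-\beta u(v_a)}\sigma(\dif v_a)$ on one site. By \eqref{eq:noise} and \eqref{eq:corner}, the law of the $n$ sites is a marginal of the probability measure proportional to
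\begin{align}
\Prm(\dif\mB)\prod_{i=1}^n e^{-\frac12\be_i^\trp\mB\be_i}\,\dif\tau_i, \label{eq:joint}
\end{align}
where $\tau_i$ is a copy of $\tau$ on site $i$. This measure can be read in two ways.
\begin{enumerate}[label=(\roman*)]
\item Given $\mB$, the sites are i.i.d.\ with law $\dif\tau_{\mB}=\Xi(\mB)^{-1}e^{-\be^\trp\mB\be/2}\dif\tau$, where $\Xi(\mB)$ normalizes.
\item Given the sites, $\mB$ has the law $\Prm_{\mQ}$ proportional to $e^{-n\Tr(\mB\mQ)/2}\Prm(\dif\mB)$, which does not involve $\tau$.
\end{enumerate}
The step from \eqref{eq:noise} to \eqref{eq:joint} is valid for any positive definite $\mK$ and any $\tau$ which gives finite total mass.

\textbf{The R-Transform:} Let $\maq$ be the open convex set of symmetric $\mQ$ for which $\mK^{1/2}\mQ\mK^{1/2}$ has its spectrum in $(0,s_*)$. On $\maq$, define the positive definite matrix
\begin{align}
\mM(\mQ)=\mK^{1/2}\rho(\mK^{1/2}\mQ\mK^{1/2})\mK^{1/2}. \label{eq:M}
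\end{align}
We show that, for every deterministic sequence $\mQ_n\to\mQ_0\in\maq$,
\begin{align}
\mB\to\mM(\mQ_0)\quad\text{in probability under }\Prm_{\mQ_n}. \label{eq:claim}
\end{align}
As $\Tr(\mB\mQ)=\Tr(\mC\mK^{1/2}\mQ\mK^{1/2})$, it suffices to treat $\mK=\mI_m$, where $\mB=\mC$ and $\mM=\rho$.

By (ii), we are free to choose $\tau$. Take $\dif\tau=e^{-\be^\trp\mGa\be/2}\dif\be$ on $\mathbb{R}^m$, with $\mGa=\mathrm{G}^{-1}(\mQ_0)$. For large $n$, the matrices $\mGa+d_i\mI_m$ and $\mGa+\mC$ are uniformly positive definite, since $\mC\succeq(\min_i d_i)\mI_m$. We compute $\mQ$ in two ways, each time by Chebyshev's inequality. Before $\mU$ is averaged out, the rows of $\mU^\trp\mV$ are independent centered Gaussian vectors with covariances $(\mGa+d_i\mI_m)^{-1}$. Thus $\mQ\to\mathrm{G}(\mGa)=\mQ_0$ in probability. By (i), also $\mQ-(\mGa+\mC)^{-1}\to\boldsymbol{0}$. Therefore,
\begin{align*}
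\mC\to\mQ_0^{-1}-\mGa=\rho(\mQ_0)\quad\text{in probability.}
\end{align*}
Conditioning on $\mQ$, we find that \eqref{eq:claim} holds for at least one sequence tending to $\mQ_0$. Call such a sequence good.

Now let $\mQ_n\to\mQ_0$ be arbitrary, and put $\mY=\mC-\rho(\mQ_0)$. Fix $\epsilon>0$ and a symmetric $\mDe$ of norm one. Choose $\delta>0$ with $\mQ_0+\delta\mDe\in\maq$ and $\norm{\rho(\mQ_0+\delta\mDe)-\rho(\mQ_0)}<\epsilon$. Write a good sequence for $\mQ_0+\delta\mDe$ as $\mQ_n+\delta\mDe_n$, so that $\mDe_n\to\mDe$. The density of $\Prm_{\mQ_n}$ with respect to $\Prm_{\mQ_n+\delta\mDe_n}$ is an increasing function of $T=\Tr(\mY\mDe_n)$. Hence,
\begin{align*}
\Prm_{\mQ_n}\{T<-\epsilon\}\leq\Prm_{\mQ_n+\delta\mDe_n}\{T<-\epsilon\}\to0.
\end{align*}
Let $\pm\mDe$ run through an orthonormal basis of the symmetric matrices. With $\Prm_{\mQ_n}$-probability tending to one, every coordinate of $\mY$ is then at most $\epsilon+o(1)\norm{\mY}$ in modulus, so that $\norm{\mY}\leq2m\epsilon$. This proves \eqref{eq:claim}.

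Return to the original $\mK$ and $\tau$, and let $\tQ\in\maq$ be a saddle point. The maps $\mQ\mapsto\mM(\mQ)$ and $\mB\mapsto\tau_{\mB}$ commute with relabeling the replicas. By (ii) and \eqref{eq:claim}, $\mB$ concentrates at $\mM(\tQ)$, with the same relabeling as $\mQ$. On positive definite matrices, $\Xi(\mB)$, $\tau_{\mB}$ and the moments of $\be$ under $\tau_{\mB}$ are continuous, by dominated convergence. So (i) and Chebyshev's inequality give the following.

\begin{proposition}\label{prop:saddle}
Let $m\geq1$ be an integer with $\E\maz^m<\infty$, and let $\tQ\in\maq$ be a saddle point. Then $\prm^{(n)}_{m,\beta}$ tends to the law of $(v_a,x)$ under $\tau_{\mM(\tQ)}$, with $a$ uniform on $[1:m]$, and
\begin{align}
\tQ=\int\be\be^\trp\,\dif\tau_{\mM(\tQ)}. \label{eq:saddle}
\end{align}
\end{proposition}

\textbf{The $\boldsymbol{b}$RSB Structure:} We evaluate $\tau_{\mM}$ for $\mM=\mM(\tQ)$ and any $\tQ\in\maq$ of the form \eqref{eq:parisi}. Until the limit is taken, let $\mu_0=m\beta$, so that all replicas form one block of level $0$. Let $\mP_\nu$ be the projection which averages over the blocks of level $\nu$. Then
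\begin{align*}
\beta\tQ=\chi\mI_m+\sum_{\nu=0}^b\mu_\nu p_\nu\mP_\nu,\quad
\beta\mK^{-1}=\lambda\mI_m+\mu_0\lambda_0\mP_0.
\end{align*}
The ranges of the $\mP_\nu$ increase with $\nu$. Evaluating \eqref{eq:M} on the common eigenspaces gives
\begin{align}
\beta^{-1}\mM=\alpha_{b+1}\mI_m-\sum_{\nu=0}^b(\alpha_{\nu+1}-\alpha_\nu)\mP_\nu, \label{eq:Mparisi}
\end{align}
where $\alpha_0$ denotes $\alpha(\chi_0)$ with $\lambda$ replaced by $\lambda+\mu_0\lambda_0$. By \eqref{eq:mono}, $\lambda^{-1}\rho(\omega/\lambda)$ is non-increasing in both $\omega$ and $\lambda$, so $0<\alpha_0\leq\ldots\leq\alpha_{b+1}$. For now, define $\lams_0$ by \eqref{eq:coefb} with $\nu=0$. Then all $\lams_\nu\geq0$, and \eqref{eq:Mparisi} reads
\begin{align*}
\be^\trp\mM\be=\frac{\beta}{\lams}\norm{\be}^2-\sum_S\theta_S^2,\qquad
\theta_S=\frac{\beta\sqrt{\lams_\nu}}{\lams}\sum_{a\in S}e_a,
\end{align*}
where $S$ runs over all blocks and $\nu$ is the level of $S$.

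Write $e^{\theta_S^2/2}=\int e^{\theta_Sz_S}\md z_S$, and keep the $z_S$ as additional random variables. Given $x$ and these variables, the replicas are independent. Each has the weight $e^{-\beta h(v)}\sigma(\dif v)$, where $h$ is \eqref{eq:h} evaluated with the variables $z_0,\ldots,z_b$ of the blocks containing that replica. Start the recursion \eqref{eq:rec} from
\begin{align}
\phi_b=\beta^{-1}\log\int e^{-\beta h(v)}\sigma(\dif v). \label{eq:phib}
\end{align}
Integrating out everything strictly inside a block of level $\nu$ leaves the weight $e^{\mu_\nu\phi_\nu}$. Indeed, a block of level $b$ has $\mu_b/\beta$ replicas, each contributing $e^{\beta\phi_b}$, and a block of level $\nu-1$ has $\mu_{\nu-1}/\mu_\nu$ sub-blocks, each contributing $e^{\mu_\nu\phi_{\nu-1}}$. For any one replica $v$, the law of $(x,z_0,\ldots,z_b,v)$ is thus proportional to
\begin{align}
e^{\mu_0\phi_0}\prm_x(\dif x)\md z_0\Big[\prod_{\nu=1}^b\Lambda_\nu\md z_\nu\Big]e^{-\beta[h(v)+\phi_b]}\sigma(\dif v). \label{eq:branch}
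\end{align}
Conversely, given the site, $z_S$ is Gaussian with mean $\theta_S$, so that $\E e_az_S=\E e_a\theta_S$. Taking a diagonal entry of \eqref{eq:saddle}, and summing row $a$ over the block of level $\nu$ containing $a$, we obtain
\begin{subequations}\label{eq:fpbeta}
\begin{align}
\E(v-x)^2&=q_b+\chi/\beta,\\
\lams\,\E(v-x)z_\nu&=\sqrt{\lams_\nu}\,(\chi_{\nu+1}+\mu_\nu q_\nu).
\end{align}
\end{subequations}

\textbf{The Limits:} Consider \eqref{eq:branch} with real parameters, along a sequence on which $\mu_0\downarrow0$, $\beta\uparrow\infty$, and the other parameters converge as in (A2). We show that it tends to the scalar system of Section~\ref{sec:principle}, with $v$ in the role of $\hx$, and that its fourth moments stay bounded. Below, $c$ and $\epsilon$ denote positive constants which are uniform along the sequence.

The difference quotient $\lams_0$ tends to \eqref{eq:coefc}, because $\rho'$ is continuous and $\partial_\lambda\alpha=-(\omega\alpha)'/\lambda$. Put $w_\nu=\sum_{\kappa=0}^{\nu}\sqrt{\lams_\kappa}z_\kappa$, with $w_{-1}=0$, and $\ell_\nu=(\lams)^2\alpha_{\nu+1}$. Then $\ell_b=\lams$ and $\ell_\nu-\mu_\nu\lams_\nu=\ell_{\nu-1}\geq\epsilon$. We have
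\begin{align}
-c(1+x^2+w_\nu^2)\leq\phi_\nu\leq c+\frac{w_\nu^2}{2\ell_\nu}. \label{eq:bound}
\end{align}
For $\nu=b$, the upper bound follows from $u\geq0$ and the bound on $\sigma([t,t+1])$. The lower bound follows by restricting \eqref{eq:phib} to one of the sets in \eqref{eq:sigma}. It passes from $\nu$ to $\nu-1$ by Jensen's inequality, and the upper bound does so by
\begin{align*}
\int e^{\mu_\nu w_\nu^2/(2\ell_\nu)}\md z_\nu=\sqrt{\ell_\nu/\ell_{\nu-1}}\;e^{\mu_\nu w_{\nu-1}^2/(2\ell_{\nu-1})}.
\end{align*}
Since $\ell_\nu-\mu_\nu\lams_\nu\geq\epsilon$, it also follows that, for $\nu\in[0:b]$,
\begin{align}
e^{\mu_\nu\phi_\nu}\pi(z_\nu)\leq e^{c(1+w_{\nu-1}^2)-\epsilon z_\nu^2}. \label{eq:tail}
\end{align}

Fix $(x,z_0,\ldots,z_b)$. The function $h$ converges locally uniformly and grows at least quadratically. By \eqref{eq:sigma}, its limit has a set $\{h\leq\min h+\eta\}$ of positive measure for each $\eta>0$. Hence $\phi_b\to-\min h$, and the conditional law of $v$ concentrates on each of these sets. By \eqref{eq:tail} and dominated convergence, all $\phi_\nu$ converge, and the normalizing constant of \eqref{eq:branch} tends to one. By Scheff\'e's lemma, the law of $(x,z_0,\ldots,z_b)$ tends in total variation to the one in Section~\ref{sec:principle}.

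To locate $v$, let $h(v)\leq\min h+\eta$. Comparing $v$ with $\grm(y')$ at the two observations $y$ and $y'$, and adding, gives
\begin{align*}
(y'-y)\big(v-\grm(y')\big)\leq\lams\eta .
\end{align*}
With $\eta=0$, this shows that $\grm$ is non-decreasing. With $y'=y\pm\sqrt\eta$, it shows that $v\to\grm(y)$ as $\eta\downarrow0$, unless $y$ is one of the countably many jumps of $\grm$. These have probability zero, since $\lams_0>0$ by \eqref{eq:mono} and \eqref{eq:coefc}.\footnote{This is the only use of $\lambda_0>0$. For $\lambda_0=0$, the result holds whenever $y$ almost surely avoids the jumps of $\grm$, e.g., when some $\lams_\nu>0$.} So \eqref{eq:branch} converges as claimed.

A probability density with respect to $\dif t$ or $\sigma$ which is at most $e^{\gamma(N-\epsilon t^2)}$, with $\gamma\geq1$, has fourth moment at most $c(1+N^2)$; split the integral at $t^2=2N/\epsilon$. By \eqref{eq:bound} and \eqref{eq:tail}, this applies in turn to $z_1,\ldots,z_b$ and $v$, with $N=c(1+x^2+w^2)$ and $w$ the preceding partial sum. By \eqref{eq:tail} with $\nu=0$, the fourth moments of $x$ and $z_0$ are bounded, and hence all of them are. Functions of quadratic growth are therefore uniformly integrable. Thus \eqref{eq:fpbeta} tends to \eqref{eq:fpa} and \eqref{eq:fpb}, and $\E\log\Lambda_\nu$ tends to its value in the scalar system.

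\textbf{The Breaking Parameters:} The form of the scalar system is now settled. For the remaining equation \eqref{eq:fpc}, we need the exponent of $\E\maz^m$. Let $\mar$ be a primitive of $\rho$, and put
\begin{align*}
\Phi(\mQ)&=\tfrac12\Tr\mar(\mK^{1/2}\mQ\mK^{1/2}),\\
\Phi_n(\mQ)&=-n^{-1}\log\textstyle\int e^{-n\Tr(\mB\mQ)/2}\,\Prm(\dif\mB).
\end{align*}
Then $\nabla\Phi=\mM(\cdot)/2$, and \eqref{eq:claim} gives, for $\mQ,\mQ'\in\maq$,
\begin{align*}
\Phi_n(\mQ')-\Phi_n(\mQ)\leq\tfrac12\Tr[\mM(\mQ)(\mQ'-\mQ)]+o(1).
\end{align*}
Summing over fine partitions of a segment, in both directions, shows that the increments of $\Phi_n$ tend to those of $\Phi$. Up to the factor omitted in \eqref{eq:noise}, $\E\maz^m$ equals $\int\Xi(\mB)^n\Prm(\dif\mB)$. In the situation of Proposition~\ref{prop:saddle}, this integral and the one in $\Phi_n(\tQ)$ both receive a non-vanishing fraction of their value from every neighborhood of $\mM=\mM(\tQ)$. Comparing the integrands there, $n^{-1}\log\E\maz^m$ equals
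\begin{align*}
\maf=\log\Xi(\mM)+\tfrac12\Tr(\mM\tQ)-\Phi(\tQ),
\end{align*}
up to $o(1)$ and a term not involving the saddle point.

As a function of two free matrices, $\maf$ is stationary in $\mM$ by \eqref{eq:saddle}, and in $\tQ$ since $\nabla\Phi=\mM/2$. The derivative in $\mu_\nu$ required by (A2) is thus taken at fixed entries, i.e., at fixed $\chi$, $p_\kappa$, $\lams$ and $\lams_\kappa$. Let $r_\nu=\sum_{\kappa=0}^\nu\lams_\kappa/(\lams)^2$. Two distinct replicas whose finest common block has level $\nu$ have the entries $q_\nu$ in $\tQ$ and $-\beta^2r_\nu$ in $\mM$. Let $\mar_\nu=\mar(\chi_\nu/\lambda)$, again with $\lambda+\mu_0\lambda_0$ in place of $\lambda$ for $\nu=0$. Since $\Tr\mP_\nu=\mu_0/\mu_\nu$, we get, up to terms free of $\mu_1,\ldots,\mu_b$,
\begin{align}
\frac{2\maf}{\mu_0}&=\frac{2}{\mu_0}\log\int e^{\mu_0\phi_0}\prm_x(\dif x)\md z_0\nonumber\\
&\quad-\sum_{\kappa=0}^b\Big[(\mu_\kappa-\mu_{\kappa+1})r_\kappa q_\kappa+\frac{\mar_\kappa-\mar_{\kappa+1}}{\mu_\kappa}\Big], \label{eq:Fparisi}
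\end{align}
where $\mu_{b+1}=\beta$. By \eqref{eq:rec}, $\partial\phi_{\nu-1}/\partial\mu_\nu=\mu_\nu^{-2}\int\Lambda_\nu\log\Lambda_\nu\md z_\nu$. The first term therefore has derivative $2\mu_\nu^{-2}\E\log\Lambda_\nu$; the bounds \eqref{eq:bound} and \eqref{eq:tail} justify differentiating under the integrals. Moreover, $\partial\mar_\kappa/\partial\mu_\nu$ equals $\alpha_\kappa p_\nu$ for $\kappa\leq\nu$ and zero otherwise. So the sum has derivative
\begin{align*}
r_\nu q_\nu-r_{\nu-1}q_{\nu-1}-r_{\nu-1}p_\nu+\frac{\alpha_\nu p_\nu}{\mu_\nu}-\frac{\mar_\nu-\mar_{\nu+1}}{\mu_\nu^2}.
\end{align*}
By \eqref{eq:coefb}, the first four terms add up to $(\alpha_{\nu+1}q_\nu-\alpha_\nu q_{\nu-1})/\mu_\nu$. Stationarity is thus exactly \eqref{eq:fpc} with the expectation taken under \eqref{eq:branch}, and this equation passes to the limit as shown above.

\textbf{The Decoupled System:} We now invoke the replica assumptions. By Proposition~\ref{prop:saddle}, (A2) and (A3), $\lim_n\prm^{(n)}_{m,\beta}$ is the law of $(v,x)$ under \eqref{eq:branch}. The iterated limits in (A1) and (A2) are attained along a sequence with $\beta\uparrow\infty$ and $m\beta\downarrow0$, and we have computed the limit along every such sequence.

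To bound the coefficients, let $L(\chi)=\sup_{\omega\geq\chi}|\alpha'(\omega)|$, taken over the domain of $\alpha$. It is finite, since $\alpha'$ is continuous and \eqref{eq:mono} gives $|\alpha'(\omega)|\leq\alpha(\chi)/\omega$. The mean value theorem yields $\lams_\nu\leq(\lams)^2L(\chi)p_\nu$ for $\nu\geq1$, and in \eqref{eq:coefc} we have $(\omega\alpha)'\leq\alpha\leq1/\lams$. This completes the proof of the following.

\begin{proposition}\label{prop:main}
In the setting of Section~\ref{sec:setup}, let \emph{(A1)--(A3)} hold for some $b\geq0$. Then, for every $j$, $\prm^j$ is the law of $(\hx,x)$ in the scalar system \eqref{eq:qchi}--\eqref{eq:rec}. In particular, $z_0$ is standard Gaussian and independent of $x$, and $z_\nu$ has the conditional density $\Lambda_\nu\pi(z_\nu)$, where $\Lambda_\nu$ depends only on $x,z_0,\ldots,z_\nu$. The parameters satisfy \eqref{eq:fp}, and
\begin{align}
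\sum_{\nu=0}^b\lams_\nu\leq\frac{\lambda_0}{\lambda}\lams+(\lams)^2L(\chi)\,\E(\hx-x)^2. \label{eq:power}
\end{align}
\end{proposition}

This is Proposition~4 of \cite{bms}, with explicit coefficients. That proposition also calls the coefficients bounded as $b\uparrow\infty$, without saying what is held fixed. We prove this in the following sense. Neither \eqref{eq:coefa} nor the right side of \eqref{eq:power} involves $b$, and the mean square error is determined by $\prm^j$. So $\lams$ and the sum of all $\lams_\nu$ stay bounded as long as $\chi$ stays in a compact subset of the domain of $\alpha$.

\textbf{RS and 1RSB:} For $b=0$, the noise is Gaussian, and \eqref{eq:coef} and \eqref{eq:fp} with $p_0=q$ give Proposition~2 of \cite{bms}. For $b=1$, we have $\Lambda_1=e^{-\mu_1h(\hx)}/\int e^{-\mu_1h(\hx)}\md z_1$, and we obtain Proposition~3 of \cite{bms}. The symbols $p$, $\mu$, $\varrho$ and $q$ in the 1RSB equations of that paper correspond to $p_1$, $\mu_1$, $\chi_1$ and the mean square error $q_1=p_0+p_1$. Its equation for $\mu$ is \eqref{eq:fpc}, because $\E\log\Lambda_1=\mathrm{I}(z_1;x,z_0)+\mathsf{D}_{\mathsf{KL}}(\prm_{z_1}\Vert\pi)$.

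\section{Conclusion}
The entries of a MAP estimate share one law because they are exchangeable. With an integer number of replicas, the system decouples already at finite size, given the matrix $\mB$, and a Gaussian example shows that the R-transform gives the limit of $\mB$. Under the replica assumptions, the RS and RSB scalar systems of \cite{bms} follow from one Gaussian linearization. Whether (A1)--(A3) hold for a given source and utility function, and for which $b$, is a separate question which this argument does not answer.

\end{document}
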